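\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\poly}{poly}

\title{Sigmoid Networks with Arbitrary Weights and\\ Polynomial-Time Learning of Fixed Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a feedforward architecture with sigmoid activations, allow arbitrary real weights, and let the inputs be $n$-bit numbers. The resulting classifiers have been known since 1993 to have finite VC dimension. Whether they can be learned in time polynomial in $n$ has remained open, and fitting the weights is not even known to be decidable. We show that every fixed architecture is learnable in polynomial time, under every distribution and with no assumption on the weights or the margin. The reason is that on $n$-bit inputs, each such classifier agrees exactly with the sign of an integer polynomial of degree $\poly(n)$. Hence it is also computed by a threshold circuit of polynomial size and constant depth. The proof extends the weight-elimination method of Maass and of Vardi and Shamir to transcendental activations, using a parametrization theorem from Diophantine geometry. We also give a barrier to extending the simulation to networks of growing size.
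\end{abstract}

\section{Introduction}

The weights of a neural network are real numbers. They may be enormous, and the label of an input may depend on their remote digits. For piecewise polynomial activations this freedom is harmless, in two senses. First, a fixed architecture can be learned in time polynomial in the bit length of its inputs \cite{maass97,maass95,koiran94}. Second, a constant-depth network can be simulated by a constant-depth threshold circuit with polynomial overhead \cite{maass97}. Vardi and Shamir \cite{vs} extended the simulation to real-valued ReLU networks, and concluded that large weights are unnecessary for approximating bounded functions.

For the sigmoid $\sigma(t)=1/(1+e^{-t})$, both questions have resisted. Macintyre and Sontag \cite{ms93} proved that a fixed architecture has finite VC dimension, so few examples suffice for learning. On the computational side, they could show only that consistency with a sample is decidable if Schanuel's conjecture holds. Simulations by threshold circuits are known when the weights are bounded and the outputs on the two classes are separated by a gap \cite{mss}. Li, Reichman, Williams and Wu \cite{lrww} recently pointed out that no general simulation is known without a gap, even by unrestricted circuits of polynomial size.

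The difficulty is number-theoretic. The output of a sigmoid network is a nested exponential expression, and there is no known general bound on how small such an expression can be without vanishing. So we cannot say how accurately the network must be evaluated to determine a label, even if its weights are rational.

\subsection*{Main Result 1: Learning Without Weight or Margin Bounds}

We settle the learning question. For every fixed architecture, the classifiers obtained from arbitrary real weights are PAC learnable on $n$-bit inputs in time $\poly(n,1/\epsilon,\log(1/\delta))$. They are also learnable online, with $\poly(n)$ mistakes and $\poly(n)$ time per prediction. The algorithms are uniform, and their analysis uses no conjecture. The architecture may have any depth, and may also contain $\tanh$, softplus, GELU, softmax and normalization layers. As far as we know, no polynomial-time learner was available even for one hidden sigmoid layer.

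The exponent of the polynomial depends on the architecture. The learner is improper: it outputs a polynomial threshold function.

\subsection*{Main Result 2: Exact Simulation by Polynomials and Threshold Circuits}

We start from the argument of \cite{vs}. A ReLU network on a finite grid is first rewritten so that its behavior is described by inequalities that are \emph{linear} in the unknown reals. This system has a short rational solution, and a threshold circuit can then do the arithmetic. The rewriting step depends on the activation being piecewise linear.

We find a substitute for that step. For every choice of weights, the labels of all $n$-bit inputs are the signs of one integer polynomial of degree $\poly(n)$. The polynomial need not approximate the network, and we prove no lower bound on the network's margin. Learning then reduces to linear programming. We also obtain threshold circuits of size $\poly(n)$, whose depth does not depend on the architecture.

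This answers the simulation question of \cite{lrww} for fixed architectures with numerical inputs. Their question also covers a growing number of real weights, and we do not settle that case. We show that a positive answer there would give unexpectedly shallow circuits for weighted matching.

\subsection*{Related Work}

\textbf{Real weights and threshold circuits.}
The use of linear inequalities to shorten the weights of multilayer networks is due to Maass \cite{maass97}, and we follow its use in \cite{vs}. Balaji and Datta \cite{bd} applied the same principle to sums of square roots of small integers. For depth-two sigmoid circuits, \cite{lrww} proves an exponential bound on the magnitude of the weights, and an exact simulation when the weights are small integers. Their weight bound does not give a polynomial bound on the precision needed.

\textbf{Learning sigmoid networks.}
Karpinski and Macintyre \cite{km} gave polynomial bounds on the VC dimension. Improper learners based on polynomial approximation of the sigmoid appear in \cite{sss,lss}. They handle growing dimension, but their degree depends on a bound on the weights. When the dimension grows, minimizing the training error is hard even for one neuron \cite{sima}.

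\textbf{Rational points on transcendental sets.}
Bombieri and Pila \cite{bp} showed how to trap the integer points of a smooth arc in a few algebraic curves. Wilkie \cite{wilkie15} gave a version based on Siegel's lemma, and Habegger \cite{habegger} treated points that are merely close to a set. Binyamini, Novikov and Zak \cite{bnz} obtained polylogarithmic bounds for Pfaffian sets, proving Wilkie's conjecture. Their parametrization lemma is our main external tool, and Lemma~\ref{lem:aux} is a form of the standard argument from these works. There, the aim is to count points on or near a set. We use the method to describe on which side of a hypersurface every grid point lies.

\medskip
Section~\ref{sec:prelim} gives the definitions and the facts that we quote. The results are stated in Section~\ref{sec:results}, explained in Section~\ref{sec:ideas}, and proved in Section~\ref{sec:proofs}.

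\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.}
The input dimension $d$ is fixed, and the bit length $n\ge2$ grows. We write
\[
X_n=\{0,\ldots,2^n-1\}^d,\qquad \Gamma_n^d=(2^{-n}\Z\cap[0,1])^d.
\]
Subscripts in $O_F(\cdot)$ and $\poly_F(\cdot)$ indicate dependence on $F$. All constants and polynomials may depend on $d$ and on the architecture, but never on the weights.

\textbf{Neural networks.}
A \emph{Pfaffian chain} is a sequence of analytic functions $f_1,\ldots,f_l:\R\to\R$ such that each $f_i'(t)$ is a polynomial in $t,f_1(t),\ldots,f_i(t)$. The functions $\exp$, $\sigma$, $\tanh$, $\arctan$, softplus and the Gaussian distribution function all belong to one such chain.

An \emph{architecture} is a finite directed acyclic graph with one output node. Its sources hold the coordinates of the input $x\in\R^d$ and of the weight vector $\theta\in\R^p$. Every other node applies to its predecessors either a semialgebraic function, such as a sum, product or ReLU, or a member of a fixed Pfaffian chain. The output is denoted by $N_\theta(x)$. The classifier $h_\theta(x)$ equals $1$ if $N_\theta(x)>0$, and $-1$ otherwise. Signed, rational and floating-point inputs are covered as well, since a few extra nodes decode them from tuples of nonnegative integers.

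\textbf{Pfaffian families.}
A \emph{Pfaffian family} is a family of sets
\begin{equation}\label{eq:family}
S_\theta=\left\{x\in\R^d:\ \exists y\in\R^k\ \ \big(\theta,x,y,(f_i(y_j))_{i,j}\big)\in B\right\},\qquad\theta\in\R^p,
\end{equation}
where the Pfaffian chain $(f_i)$ and the semialgebraic set $B$ are fixed. The sets $\{x:N_\theta(x)>0\}$ form a Pfaffian family: let $y$ list the values of all nodes. By Wilkie's theorem \cite{wilkie96}, every set that is first-order definable in $\R_{\exp}=(\R,+,\cdot,<,\exp)$ also has the form \eqref{eq:family}.

\textbf{Threshold circuits.}
A threshold gate tests a linear inequality in its Boolean inputs. The size of a circuit is its number of gates. Circuit families are non-uniform.

\textbf{Semialgebraic sets.}
A set has \emph{complexity at most $T$} if it is a union of intersections of sets $\{q>0\}$ and $\{q=0\}$, with at most $T$ occurrences of such sets in total, where each $q$ is a real polynomial of degree at most $T$.

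\begin{fact}[Cylindrical decomposition, {\cite[Chapters 5 and 11]{bpr}}]\label{fact:cad}
Given at most $T$ real polynomials of degree at most $T$ on $\R^d$, there is a partition of $\R^d$ into $\poly_d(T)$ connected sets, called cells, of complexity $\poly_d(T)$, on each of which every given polynomial has constant sign. Each cell either is the graph of a function of the first $d-1$ coordinates, or contains a segment parallel to the last axis.
\end{fact}

\textbf{Format and degree.}
Consider the sets that are first-order definable from real polynomials and from Pfaffian functions restricted to compact boxes. They form an o-minimal structure. In particular, the boundary of such a set in $\R^d$ has dimension at most $d-1$. We need two quantitative facts about these sets.

\begin{fact}[Sharp o-minimality, \cite{bv,bnz}]\label{fact:sharp}
These sets can be arranged in classes $\Omega_{F,D}$, increasing in two positive integers called the \emph{format} $F$ and the \emph{degree} $D$, with the following properties.
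\begin{enumerate}
\item The zero set of a real polynomial of degree $D$ in $k$ variables has format $O_k(1)$ and degree $\poly_k(D)$.
\item For a member $f$ of a fixed Pfaffian chain, the graph of $f$ over $[-M,M]$ has format and degree bounded independently of $M$.
\item Suppose that finitely many sets have format $F$, and degrees summing to at most $D$. Then their union and intersection have format $O_F(1)$ and degree $\poly_F(D)$. So do their complements, coordinate projections, and products with $\R$.
\item A subset of $\R$ in $\Omega_{F,D}$ is a union of $\poly_F(D)$ points and intervals.
\end{enumerate}
\end{fact}

It follows that a semialgebraic set of complexity $T$ in $\R^d$ has format $O_d(1)$ and degree $\poly_d(T)$. Also, a first-order formula of bounded length, applied to sets in $\Omega_{F,D}$, defines a set of format $O_F(1)$ and degree $\poly_F(D)$.

\begin{fact}[Parametrization, \cite{bnz}]\label{fact:param}
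Let $Z\subseteq[0,1]^d$ be a set in $\Omega_{F,D}$ of dimension at most $m$. Let $r\ge1$ be an integer and let $0<\eta<1/2$. There are $\poly_F(D,r,\log(1/\eta))$ maps $\varphi:(0,1)^m\to Z$ of class $C^r$ such that
\[
|\partial^\alpha\varphi_i|\le\alpha!\qquad\text{for all $i$ and all $|\alpha|\le r$},
\]
and every point of $Z$ is within $\ell_\infty$ distance $\eta$ of the image of one of the maps.
\end{fact}

In \cite{bnz} the maps have $\dim Z$ variables. We allow additional unused variables for convenience.

\section{Results}\label{sec:results}

We begin with the representation theorem, from which all our positive results follow.

\subsection{Exact simulation}

\begin{theorem}\label{thm:poly}
For every Pfaffian family $(S_\theta)$ there is an integer $C$ with the following property. For every $\theta$ and every $n\ge2$, there is a polynomial $P\in\Z[x_1,\ldots,x_d]$ of degree at most $n^C$, with coefficients of absolute value at most $2^{n^C}$, such that
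\[
P(x)>0\ \text{ for all }x\in X_n\cap S_\theta,\qquad
P(x)<0\ \text{ for all }x\in X_n\setminus S_\theta.
\]
\end{theorem}

\begin{theorem}\label{thm:tc}
There is an absolute constant $k_0$ such that for every fixed architecture and every real weight vector $\theta$, the restriction of $h_\theta$ to $X_n$ is computed by a threshold circuit of depth $k_0$ and size $\poly(n)$, with integer weights bounded by $\poly(n)$.
\end{theorem}

\begin{remark}[Boolean inputs]
Consider a network with a bounded number of sigmoid neurons and $n$ Boolean inputs. Suppose that the weights on wires leaving the inputs are rationals of $\poly(n)$ bits, while all other weights and all biases are arbitrary reals. The network depends on its input through $O(1)$ integer sums of $\poly(n)$ bits. By Theorem~\ref{thm:tc}, it too has threshold circuits of constant depth and polynomial size.
\end{remark}

\subsection{Learning}

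\begin{theorem}\label{thm:learn}
For every fixed architecture there are algorithms with the following guarantees, for all $n$ and all real weight vectors $\theta$.
\begin{enumerate}
\item Given independent examples $(x,h_\theta(x))$ from any distribution on $X_n$, the first algorithm runs in time $\poly(n,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$, it outputs a polynomial whose sign has error at most $\epsilon$.
\item On any sequence of inputs from $X_n$, with each label $h_\theta(x)$ revealed after the prediction, the second algorithm makes $\poly(n)$ mistakes and uses $\poly(n)$ time per round.
\end{enumerate}
\end{theorem}

\begin{remark}[What the learner needs to know]
The algorithms depend on the architecture only through $d$ and the constant $C$ of Theorem~\ref{thm:poly}. They never evaluate an activation function.
\end{remark}

If we allow non-uniformity, we can also handle samples that no network fits.

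\begin{theorem}\label{thm:train}
Fix an architecture such that $(\theta,x)\mapsto N_\theta(x)$ is definable in $\R_{\exp}$, for example a sigmoid network. There is an algorithm that, given $x^{(1)},\ldots,x^{(m)}\in X_n$, lists the set
\[
\left\{\big(h_\theta(x^{(1)}),\ldots,h_\theta(x^{(m)})\big):\theta\in\R^p\right\}
\]
in time $\poly(m,n)$. It uses an advice string of length $\poly(n)$ that depends only on the architecture and on $n$.
\end{theorem}

\begin{remark}[Training]
Thus the least number of training errors over all real weights is computable by circuits of polynomial size. In particular, the consistency problem of \cite{ms93} is in P/poly for each fixed architecture, although it is not known to be decidable in general.
\end{remark}

\subsection{Matrix powering}

Theorem~\ref{thm:poly} applies outside neural networks as well. Galby, Ouaknine and Worrell \cite{gow} studied the sign of a linear function of a matrix power, with the exponent written in binary. They gave polynomial-time algorithms in dimensions up to three. For larger fixed dimensions, the best previous bound that we know is the counting hierarchy \cite{abkm}.

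\begin{theorem}\label{thm:matrix}
Fix $k$. Given $k\times k$ integer matrices $A,B$ with $n$-bit entries and an $n$-bit exponent $h$, the inequality $\sum_{i,j}B_{ij}(A^h)_{ij}>0$ can be decided by Boolean circuits of size $\poly(n)$.
\end{theorem}

\subsection{A barrier for networks of growing size}

For $0\le\ell\le m$, define the weighted exact matching function $\mathrm{EM}_{m,\ell}$ as follows. Its input consists of nonnegative $m$-bit weights $w_{ij}$ and colors $c_{ij}\in\{0,1\}$ for $1\le i,j\le m$, and a nonnegative $2m$-bit integer $K$. It accepts if some permutation $\tau$ satisfies $\sum_i c_{i\tau(i)}=\ell$ and $\sum_iw_{i\tau(i)}\ge K$.

\begin{theorem}\label{thm:barrier}
For every $\gamma>0$ there is $k$ such that $\mathrm{EM}_{m,\ell}$ is computed by the sign of a sigmoid network with $k$ hidden layers and $2^{O(m^\gamma)}$ neurons.
\end{theorem}

\begin{remark}[Consequences of a general simulation]
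Suppose that constant-depth sigmoid networks could always be simulated by constant-depth threshold circuits with polynomial overhead. Then the assignment problem with binary weights would have fan-in two circuits of depth $O(m^\gamma)$, for every $\gamma>0$. That problem contains lexicographically first maximal matching, which is complete for comparator circuits and is conjectured to lie outside NC \cite{cfl}. No such depth bound is known to us. Even a simulation by unrestricted circuits would give $\mathrm{EM}_{m,\ell}$ circuits of size $2^{O(m^\gamma)}$, which to our knowledge is also open.
\end{remark}

\section{Proof ideas}\label{sec:ideas}

\subsection{From a network to polynomial inequalities}

Rescale the inputs to the grid $\Gamma_n^d$, and let $S$ be the set labeled $1$. In \cite{vs}, inputs at which the network is unstable can be ignored, because the density of the distribution is controlled. Our distribution may live entirely on grid points extremely close to the boundary $\partial S$. We therefore show that these points have algebraic structure.

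Fact~\ref{fact:param} covers $\partial S$, up to a small error, by polynomially many smooth pieces. Their number does not depend on the weights. Each piece has $d-1$ parameters, whereas a polynomial on the ambient space has $d$ variables. A pigeonhole argument then gives a nonzero integer polynomial of degree at most $\Delta=\poly(n)$ whose absolute value is below $2^{-n\Delta}$ near the piece. At a grid point, such a polynomial either vanishes or has absolute value at least $2^{-n\Delta}$.

This leaves two kinds of grid points. If none of the polynomials vanishes at a point, then it lies in a semialgebraic region that avoids $\partial S$. The label is constant on each connected part of that region. All other grid points lie on an algebraic hypersurface. We project its branches to $d-1$ dimensions and repeat. The projected sets are more complicated than $S$, but only polynomially so, and there are fewer than $d$ rounds.

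\subsection{From inequalities to one polynomial}

The labels are now a Boolean combination of signs of real polynomials. Each sign is a linear condition on the coefficients. So the linear-system step of \cite{maass97,vs} applies, and makes the coefficients short integers. The nonzero values on the grid then range over only $\poly(n)$ binary orders of magnitude. On such a range, the sign function has a good rational approximation of degree $\poly(n)$. This lets us merge all the inequalities into one.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:poly}}

The theorem follows from two lemmas.

\begin{lemma}\label{lem:semi}
Let $S\subseteq\R^d$ belong to $\Omega_{F,D}$. For every $n$ there is a semialgebraic set $A\subseteq\R^d$ of complexity $\poly_{F,d}(D,n)$ such that $A\cap\Gamma_n^d=S\cap\Gamma_n^d$.
\end{lemma}

\begin{lemma}\label{lem:merge}
Let $A\subseteq\R^d$ have complexity at most $T$. There is an integer polynomial, with degree and coefficient bit length $\poly_d(T,n)$, that is positive on $X_n\cap A$ and negative on $X_n\setminus A$.
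\end{lemma}

Fix $\theta$ and $n$. Since $X_n$ is finite, there is $M$ such that every $x\in X_n\cap S_\theta$ has a witness $y\in[-M,M]^k$ in \eqref{eq:family}. Let $S'\subseteq S_\theta$ be the set of all points with such a witness. Then $S'$ and $S_\theta$ agree on $X_n$. By Fact~\ref{fact:sharp}, the format and degree of $S=2^{-n}S'$ are bounded independently of $\theta$, $M$ and $n$. (This restriction device is also used in \cite{bnz}.)

Lemma~\ref{lem:semi} gives a set $A$ of complexity $\poly(n)$ that agrees with $S$ on $\Gamma_n^d$. Hence $2^nA$ agrees with $S_\theta$ on $X_n$. Applying Lemma~\ref{lem:merge} to $2^nA$ proves the theorem.

\subsubsection{Proof of Lemma~\ref{lem:semi}}

We first construct polynomials that are small on a set of lower dimension.

\begin{lemma}\label{lem:aux}
Let $d\ge2$, and let $Z\subseteq[0,1]^d$ be a set in $\Omega_{F,D}$ of dimension at most $d-1$. There are an integer $\Delta=O_d(n^{d-1})$ and nonzero integer polynomials $P_1,\ldots,P_J$ of degree at most $\Delta$, with $J\le\poly_{F,d}(D,n)$, such that every $z\in Z$ satisfies $|P_j(z)|<2^{-n\Delta}$ for some $j$.
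\end{lemma}

\begin{proof}
Let $m=d-1$, let $c$ be a large integer depending only on $d$, and set
\[
E=6(cn)^m,\qquad \Delta=dE,\qquad r=cnE,\qquad K=E^d=6r^m.
\]
For large $c$ we have $(m+n)\Delta\le d^2r/c\le r/2$ and $8K(r+1)^m\le2^{r/2}$. Therefore
\begin{equation}\label{eq:r}
8K(r+1)^m\,2^{(m+n)\Delta}\le2^r.
\end{equation}
Call a polynomial \emph{admissible} if its degree in each variable is less than $E$ and its coefficients are integers of absolute value at most $2^r$. It has $K$ coefficients and total degree at most $\Delta$. On $[0,1]^d$ it is $K\Delta2^r$-Lipschitz in the $\ell_\infty$ norm.

Apply Fact~\ref{fact:param} with this $r$ and with $\eta=2^{-n\Delta}/(4K\Delta2^r)$. It gives $\poly_{F,d}(D,n)$ maps. Divide $(0,1)^m$ into $4^m$ cubes of side $1/4$. For each map $\varphi$ and each cube $I$, we will find a nonzero admissible $P$ such that
\begin{equation}\label{eq:small}
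|P(\varphi(t))|\le\tfrac14\,2^{-n\Delta}\qquad\text{for all }t\in I.
\end{equation}
This suffices. Indeed, every $z\in Z$ is within distance $\eta$ of some $\varphi(t)$, and the Lipschitz bound then gives $|P(z)|\le\frac12\,2^{-n\Delta}$.

At every point, the Taylor coefficients of $\varphi_i$ of order at most $r$ are bounded in absolute value by $1$, that is, by the coefficients of $\prod_{j=1}^m(1-s_j)^{-1}$. By the Leibniz rule, those of a product of at most $\Delta$ coordinates of $\varphi$ are bounded by the coefficients of $\prod_{j=1}^m(1-s_j)^{-\Delta}$. Evaluating this series at $s_j=1/2$ shows that its coefficient of $s^\alpha$ is at most $2^{m\Delta+|\alpha|}$. So every admissible $P$ satisfies
\begin{equation}\label{eq:taylor}
\frac{|\partial^\alpha(P\circ\varphi)|}{\alpha!}\le K\,2^{r+m\Delta+|\alpha|}\qquad\text{for }|\alpha|\le r.
\end{equation}
By \eqref{eq:r}, the right-hand side is at most $2^{3r}$.

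Consider the $2^{rK}=2^{6r^{m+1}}$ admissible polynomials whose coefficients lie in $\{1,\ldots,2^r\}$. For each, record the Taylor coefficients of $P\circ\varphi$ of order less than $r$ at the center of $I$. There are at most $r^m$ of them. Divide $[-2^{3r},2^{3r}]$ into intervals of length $2^{-r}$. The records then fall into at most $2^{(4r+1)r^m}\le2^{5r^{m+1}}$ boxes, so two of the polynomials share a box.

Their difference $P$ is nonzero and admissible, and its recorded coefficients have absolute value at most $2^{-r}$. Every $t\in I$ is within $1/8$ of the center in each coordinate. Taylor's theorem and \eqref{eq:taylor} give
\[
|P(\varphi(t))|\le r^m2^{-r}+(r+1)^mK\,2^{2r+m\Delta}\,8^{-r}\le2K(r+1)^m2^{m\Delta-r}.
\]
By \eqref{eq:r}, this implies \eqref{eq:small}.
\end{proof}

We now prove Lemma~\ref{lem:semi} by induction on $d$, for all $F$, $D$ and $n$ together. For $d=1$, item 4 of Fact~\ref{fact:sharp} allows us to take $A=S$.

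Let $d\ge2$. In this proof, ``polynomial'' bounds are of the form $\poly_{F,d}(D,n)$. The set $Z=\partial S\cap[0,1]^d$ has dimension at most $d-1$. It is defined from $S$ by a formula of bounded length, so it has bounded format and polynomial degree. Take $P_1,\ldots,P_J$ from Lemma~\ref{lem:aux}, and define
\[
U=\left\{x\in[0,1]^d:\ |P_j(x)|\ge2^{-n\Delta}\text{ for all }j\right\},\qquad Q=\prod_{j=1}^JP_j.
\]
The polynomial $Q$ is nonzero. For $x\in\Gamma_n^d$, each $2^{n\Delta}P_j(x)$ is an integer. Hence every grid point lies in exactly one of $U$ and $\{Q=0\}$.

\paragraph{Points in $U$.}
Apply Fact~\ref{fact:cad} to the polynomials $x_i$, $1-x_i$ and $P_j^2-2^{-2n\Delta}$. Then $U$ is a union of cells. By Lemma~\ref{lem:aux}, these cells do not meet $\partial S$. Each is connected, so it is either contained in $S$ or disjoint from $S$. Thus $U\cap S$ is a union of cells, and is a semialgebraic set of polynomial complexity.

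\paragraph{Points on the hypersurface.}
If $Q$ is constant, take $A=U\cap S$. Otherwise let $q=\deg Q\le J\Delta$, and let $Q_q$ be the homogeneous part of degree $q$. The polynomial $v\mapsto Q_q(v,1)$ is nonzero and has degree at most $q$. So $Q_q(v,1)\ne0$ for some $v\in\{0,\ldots,q\}^{d-1}$. On every line with direction $(v,1)$, the restriction of $Q$ has degree exactly $q$, and therefore has finitely many zeros.

Let $b=\lceil\log_2(q+1)\rceil$, and define $\pi:\R^d\to\R^{d-1}$ by
\[
\pi(x)_i=2^{-b}(x_i-v_ix_d+q).
\]
The fibers of $\pi$ are the lines with direction $(v,1)$, and $\pi(\Gamma_n^d)\subseteq\Gamma_{n+b}^{d-1}$. Apply Fact~\ref{fact:cad} to $Q$ in the affine coordinates $(\pi(x),x_d)$. It partitions $\{Q=0\}$ into polynomially many cells $V_i$ of polynomial complexity. None of them contains a segment of a fiber, so $\pi$ is injective on each $V_i$. Setting $S_i=\pi(S\cap V_i)$, we obtain
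\[
x\in S\iff\pi(x)\in S_i\qquad\text{for all }x\in V_i.
\]

By Fact~\ref{fact:sharp}, $S_i\subseteq\R^{d-1}$ has format $O_{F,d}(1)$ and polynomial degree. The induction hypothesis gives a semialgebraic set $A_i$ of polynomial complexity that agrees with $S_i$ on $\Gamma_{n+b}^{d-1}$. Then
\[
A=(U\cap S)\ \cup\ \bigcup_i\big(V_i\cap\pi^{-1}(A_i)\big)
\]
has polynomial complexity and agrees with $S$ on $\Gamma_n^d$. \qed

\subsubsection{Proof of Lemma~\ref{lem:merge}}

We use the following bound, which also underlies the construction in \cite{vs}.

\begin{lemma}[\cite{maass97}]\label{lem:lp}
Suppose that finitely many weak linear inequalities in $l$ unknowns have a common real solution, and that their coefficients and constant terms are integers in $[-a,a]$. Then they have a rational solution whose numerators and common denominator are at most $(2l+1)!\,a^{2l+1}$ in absolute value.
\end{lemma}

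Let $q$ be a polynomial in the description of $A$. Consider an unknown polynomial $q'$ of degree at most $T$, which has at most $(T+1)^d$ coefficients. For every $x\in X_n$, require $q'(x)\ge1$, $q'(x)=0$ or $q'(x)\le-1$, according to the sign of $q(x)$. These constraints are linear, with integer data bounded by $2^{nT}$. A large positive multiple of $q$ satisfies them. By Lemma~\ref{lem:lp}, after clearing the denominator we may replace $q$ by an integer polynomial with the same signs on $X_n$ and with coefficients of $\poly_d(T,n)$ bits.

Next, replace each condition $q>0$ by $2q-1>0$, and each condition $q=0$ by $1-2q^2>0$. On $X_n$, membership in $A$ now takes the form
\[
\bigvee_i\bigwedge_j\ \big(g_{ij}(x)>0\big).
\]
There are at most $T$ integer polynomials $g_{ij}$, each of degree at most $2T$. They satisfy $1\le|g_{ij}(x)|\le2^L$ on $X_n$, for an integer $L=\poly_d(T,n)$.

We merge them using Newman's rational approximation \cite{newman}, as in the work of Beigel, Reingold and Spielman \cite{brs}. Let
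\[
H(z)=\prod_{i=0}^L(z+2^i)^{2T},\qquad R(z)=\frac{H(z)}{H(z)+H(-z)}.
\]
The denominator is positive on $\R$, and $0\le R\le1$. Suppose that $1\le z\le2^L$. Every ratio $|2^i-z|/(2^i+z)$ is at most $1$, and the one with $2^i\le z<2^{i+1}$ is at most $1/3$. Hence $H(-z)\le9^{-T}H(z)$, which gives $R(z)\ge1-9^{-T}$ and $R(-z)\le9^{-T}$. Therefore
\[
\Phi(x)=2\sum_i\prod_jR(g_{ij}(x))-1
\]
is at least $1-2T9^{-T}>0$ on $X_n\cap A$, and at most $2T9^{-T}-1<0$ on $X_n\setminus A$.

Multiply $\Phi$ by the product of all the denominators $H(g_{ij})+H(-g_{ij})$. The result is an integer polynomial with the same signs, of degree $O(T^3L)$. The sum of the absolute values of the coefficients of a polynomial is submultiplicative, so its coefficients have $\poly_d(T,n)$ bits. \qed

\subsection{Proof of Theorem~\ref{thm:tc}}

Take $P$ from Theorem~\ref{thm:poly} and hardwire its coefficients. Then $P(x)$ is a sum of $\poly(n)$ terms, each a product of $\poly(n)$ integers of $\poly(n)$ bits. Iterated multiplication, iterated addition and comparison of integers have majority circuits of polynomial size and absolutely bounded depth \cite{hab}. Compute the absolute values of all terms in parallel. Add those with positive and with negative coefficients separately, and compare the two sums. The architecture affects only the size of this circuit. \qed

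\subsection{Proof of Theorem~\ref{thm:learn}}

Let $C$ be the constant of Theorem~\ref{thm:poly}, and let $\psi(x)\in\Z^l$ list the monomials of degree at most $n^C$. Then $l=\poly(n)$, and $\psi$ is computable in polynomial time. There is a known bound $W=2^{\poly(n)}$ such that $\|\psi(x)\|_2\le W$ on $X_n$, and such that for every $\theta$ some $w^*\in\Z^l$ satisfies
\begin{equation}\label{eq:margin}
\|w^*\|_2\le W,\qquad h_\theta(x)\langle w^*,\psi(x)\rangle\ge1\quad\text{for all }x\in X_n.
\end{equation}

For item 1, draw $O\big((l\log(2/\epsilon)+\log(1/\delta))/\epsilon\big)$ examples $(x,y)$. Find $w$ with $y\langle w,\psi(x)\rangle\ge1$ on all of them. This linear program is feasible by \eqref{eq:margin}, and its data have polynomial bit length, so it can be solved in polynomial time. Homogeneous halfspaces in $\R^l$ have VC dimension $l$. By \cite{behw}, with probability at least $1-\delta$ every consistent halfspace has error at most $\epsilon$.

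For item 2, we use the ellipsoid method as in \cite{mt}. By \eqref{eq:margin}, every vector within distance $1/(2W)$ of $w^*$ labels all of $X_n$ correctly. Start from the ball of radius $W+1$ around the origin, and predict with the center of the current ellipsoid. A mistake supplies a hyperplane that separates the center from the small ball around $w^*$, and we perform one ellipsoid step with it. The ellipsoid always contains the small ball. Its volume therefore limits the number of steps to $O(l^2\log W)$. With the usual rounding, each step takes polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:train}}

The structure $\R_{\exp}$ is o-minimal \cite{wilkie96}, and hence distal. By the characterization of distality in \cite{cs}, there are an integer $s$ and a definable family of sets $\Theta_z\subseteq\R^p$, indexed by $z\in(\R^d)^s$, with the following property. For every finite $Y\subseteq\R^d$ with $|Y|\ge2$ and every $\theta$, there is $z\in Y^s$ such that $\theta\in\Theta_z$ and all weight vectors in $\Theta_z$ label $Y$ in the same way.

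For $y\in\{-1,1\}$, let
\[
A_y=\{(x,z):\ \Theta_z\ne\emptyset\text{ and }h_\theta(x)=y\text{ for all }\theta\in\Theta_z\}.
\]
These are two fixed, disjoint subsets of $\R^{d(s+1)}$, definable in $\R_{\exp}$. Theorem~\ref{thm:poly} gives two polynomials that decide them on $n$-bit integer points. These polynomials are the advice.

Let $Y$ be the given set of inputs, with a second point added if necessary. For each $z\in Y^s$, test whether $(x,z)\in A_1\cup A_{-1}$ for every $x\in Y$. If so, output the resulting labeling of the given inputs. Every labeling produced is realized by any $\theta\in\Theta_z$. Conversely, the property above shows that every realizable labeling is produced. There are $|Y|^s$ tuples, so the running time is polynomial. \qed

\subsection{Proof of Theorem~\ref{thm:matrix}}

If $h<k$, compute $A^h$ directly. Otherwise, approximate the eigenvalues $\lambda_1,\ldots,\lambda_k$ of $A$ to $\poly(n)$ bits, which takes polynomial time. A nonzero eigenvalue has modulus at least $2^{-O(n)}$, so we can find an argument $\alpha_j\in(-4\pi,4\pi)$ for it to within $2^{-n}$. This yields an $O(n)$-bit integer $m_j$ with $|h\alpha_j-2\pi m_j|<4\pi$. For zero eigenvalues, set $m_j=0$.

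We describe a set of the form \eqref{eq:family} in the variables $A,B,h,m_1,\ldots,m_k$. Signed integers are encoded as differences, and complex numbers as pairs of reals. For $|\alpha|<4\pi$, the relation $w=e^{i\alpha}$ is expressed by
\[
\exists u:\quad\alpha=8\arctan u,\qquad w=\left(\frac{1+iu}{1-iu}\right)^4.
\]
The formula asserts that there are $\lambda_j,\mu_j$ with $\det(zI-A)=\prod_j(z-\lambda_j)$, such that for each $j$ either $\lambda_j=\mu_j=0$, or
\[
\lambda_j=e^{\rho_j}e^{i\alpha_j},\qquad\mu_j=e^{h\rho_j}e^{i(h\alpha_j-2\pi m_j)}
\]
for some reals $\rho_j,\alpha_j$ with both angles in $(-4\pi,4\pi)$. For the integers computed above a witness exists, and every witness has $\mu_j=\lambda_j^h$.

There is a unique polynomial $q$ of degree less than $k$ that interpolates $z^h$ at the eigenvalues, counted with multiplicity, and it satisfies $q(A)=A^h$. For $t$ below the multiplicity of $\lambda_j$, the interpolation condition is
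\[
q^{(t)}(\lambda_j)=h(h-1)\cdots(h-t+1)\,\mu_j/\lambda_j^t,
\]
where the right-hand side is read as $0$ if $\lambda_j=0$. These conditions are semialgebraic, since there are finitely many multiplicity patterns. Add them to the formula, together with $\sum_{i,j}B_{ij}q(A)_{ij}>0$. By Theorem~\ref{thm:poly}, the resulting condition is decided by evaluating one polynomial of polynomial degree and bit length. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}

We use the classical encoding of matchings by a determinant. Let $M=2^{m^2}$ and
\[
u_{ij}=Mw_{ij}+2^{m(i-1)+j-1},\qquad u(\tau)=\sum_iu_{i\tau(i)}.
\]
The numbers $u(\tau)$ are distinct modulo $M$. Moreover, $\tau$ has weight at least $K$ exactly when $u(\tau)\ge MK$.

Let $G$ be the coefficient of $z^\ell$ in $\det(z^{c_{ij}}10^{u_{ij}})$. It is a signed sum of the distinct powers $10^{u(\tau)}$, over the permutations with color sum $\ell$. On accepted inputs $|G|\ge\frac89\,10^{MK}$, and on rejected inputs $|G|\le\frac19\,10^{MK}$. Hence
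\[
Q=4G^2-10^{2MK}
\]
is positive on accepted inputs and negative on rejected ones.

For a bit $a$ we have $t^a=1+(t-1)a$. So for fixed $z$, each matrix entry is a product of polynomially many affine functions of the input bits, and so is $10^{2MK}$. By interpolation, $G$ is a fixed linear combination of $m+1$ determinants of such matrices. The determinant has algebraic branching programs of polynomial size \cite{mv}, and such programs can be added, multiplied, and substituted for edges. Thus $Q$ is an entry of a product of $L$ matrices of size $L\times L$, where $L=\poly(m)$ and the entries are affine functions of the input bits with real coefficients.

Let $g=\lceil L^{1/k}\rceil$. Multiply the matrices in groups of $g$, for $k$ rounds, padding with identity matrices. Each entry computed in a round is a sum of $L^{g-1}$ products of $g$ numbers. We compute the products as in \cite{ltr}. Choose $b$ with $\sigma^{(g)}(b)\ne0$. By Taylor expansion,
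\[
y_1\cdots y_g=\lim_{\delta\to0}\ \frac{1}{(2\delta)^g\sigma^{(g)}(b)}\sum_{s\in\{-1,1\}^g}s_1\cdots s_g\,\sigma\big(b+\delta\langle s,y\rangle\big),
\]
uniformly on bounded sets. This gives a network with $k$ hidden layers and $2^{O_k(g\log L)}$ neurons, whose output tends to $Q$ as $\delta\to0$. There are finitely many inputs, and $Q$ vanishes on none of them. So for small $\delta$ the network has the correct sign everywhere. Finally, choose $k$ large enough that $g\log L=O(m^\gamma)$. \qed

\begin{thebibliography}{99}\small

\bibitem{abkm} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen and P.~B.~Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.}, 38, 2009.

\bibitem{bd} N.~Balaji and S.~Datta. USSR is in P/poly. In \emph{SOSA}, 2024.

\bibitem{bpr} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

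\bibitem{brs} R.~Beigel, N.~Reingold and D.~Spielman. PP is closed under intersection. \emph{J. Comput. Syst. Sci.}, 50, 1995.

\bibitem{bnz} G.~Binyamini, D.~Novikov and B.~Zak. Wilkie's conjecture for Pfaffian structures. \emph{Ann. of Math.}, 199, 2024.

\bibitem{bv} G.~Binyamini and N.~Vorobjov. Effective cylindrical cell decompositions for restricted sub-Pfaffian sets. \emph{Int. Math. Res. Not.}, 2022.

\bibitem{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.

\bibitem{bp} E.~Bombieri and J.~Pila. The number of integral points on arcs and ovals. \emph{Duke Math. J.}, 59, 1989.

\bibitem{cs} A.~Chernikov and P.~Simon. Externally definable sets and dependent pairs II. \emph{Trans. Amer. Math. Soc.}, 367, 2015.

\bibitem{cfl} S.~A.~Cook, Y.~Filmus and D.~T.~M.~L\^e. The complexity of the comparator circuit value problem. \emph{ACM Trans. Comput. Theory}, 6, 2014.

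\bibitem{gow} E.~Galby, J.~Ouaknine and J.~Worrell. On matrix powering in low dimensions. In \emph{STACS}, 2015.

\bibitem{habegger} P.~Habegger. Diophantine approximations on definable sets. \emph{Selecta Math.}, 24, 2018.

\bibitem{hab} W.~Hesse, E.~Allender and D.~A.~M.~Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. Syst. Sci.}, 65, 2002.

\bibitem{km} M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. Syst. Sci.}, 54, 1997.

\bibitem{koiran94} P.~Koiran. Efficient learning of continuous neural networks. In \emph{COLT}, 1994.

\bibitem{lrww} J.~Li, D.~Reichman, R.~Williams and T.~Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

\bibitem{ltr} H.~W.~Lin, M.~Tegmark and D.~Rolnick. Why does deep and cheap learning work so well? \emph{J. Stat. Phys.}, 168, 2017.

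\bibitem{lss} R.~Livni, S.~Shalev-Shwartz and O.~Shamir. On the computational efficiency of training neural networks. In \emph{NIPS}, 2014.

\bibitem{maass95} W.~Maass. Agnostic PAC learning of functions on analog neural nets. \emph{Neural Comput.}, 7, 1995.

\bibitem{maass97} W.~Maass. Bounds for the computational power and learning complexity of analog neural nets. \emph{SIAM J. Comput.}, 26, 1997.

\bibitem{mss} W.~Maass, G.~Schnitger and E.~D.~Sontag. On the computational power of sigmoid versus Boolean threshold circuits. In \emph{FOCS}, 1991.

\bibitem{mt} W.~Maass and G.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, MIT Press, 1994.

\bibitem{ms93} A.~Macintyre and E.~D.~Sontag. Finiteness results for sigmoidal ``neural'' networks. In \emph{STOC}, 1993.

\bibitem{mv} M.~Mahajan and V.~Vinay. Determinant: combinatorics, algorithms, and complexity. \emph{Chicago J. Theoret. Comput. Sci.}, 1997.

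\bibitem{newman} D.~J.~Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.

\bibitem{sss} S.~Shalev-Shwartz, O.~Shamir and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 40, 2011.

\bibitem{sima} J.~\v{S}\'{\i}ma. Training a single sigmoidal neuron is hard. \emph{Neural Comput.}, 14, 2002.

\bibitem{vs} G.~Vardi and O.~Shamir. Neural networks with small weights and depth-separation barriers. In \emph{NeurIPS}, 2020.

\bibitem{wilkie96} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.

\bibitem{wilkie15} A.~J.~Wilkie. Rational points on definable sets. In \emph{O-Minimality and Diophantine Geometry}, Cambridge University Press, 2015.

\end{thebibliography}

\end{document}
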